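# Tight Lower Bounds for Exact Approaches to Chance-Constrained Multi-Area Reserve Sizing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cho and Papavasiliou solve the sampled multi-area reserve sizing problem with a mixed-integer formulation whose size is linear in the number $N$ of scenarios. We determine how far such exact approaches can be improved in the worst case, on a fixed network with $n$ zones. Call a linear formulation gap-free if it attains the mixed-integer optimum for all nonnegative reserve prices and scenario penalties. On every connected network, and for every $\eta>0$ and large $N$, gap-free formulations can require $N^{n-\eta}$ inequalities, even with auxiliary variables. This bound is unconditional, and $O(N^n)$ inequalities always suffice. For minimizing total reserve, we show under the Strong Exponential Time Hypothesis that the best exponent of $N$ in the running time is $n-o(n)$ on networks of radius $o(n)$. Some restriction on the network is necessary: on chains, instances with integer data bounded by $N$ can be solved in time $N^{0.915n+O(1)}$.**

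***Index Terms*—Multi-area reserve sizing, chance constraints, extended formulations, lower bounds, mixed-integer programming**

## I. Introduction

European system operators must size their reserves to meet a probabilistic reliability target [1]. When zones share reserves, the target has to be met subject to the capacities of the lines between them. This leads to a two-stage chance-constrained program [2]. In applications the number $n$ of zones is small and fixed, whereas the number $N$ of scenarios is large.

Cho and Papavasiliou [3] solve this problem exactly. They eliminate the second stage with one inequality for each connected set of zones, in the tradition of the Gale–Hoffman conditions [4], [5]. They then strengthen each inequality with the extended formulation of Luedtke, Ahmed and Nemhauser [6]. Their method handles a 10-zone Nordic network with hundreds of thousands of scenarios, and they propose newer integer programming techniques as a next step. We ask what it would take to close the relaxation gap completely, and how fast any exact method can be.

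The polyhedral literature gives some grounds for optimism. A single row with a cardinality constraint has a compact convex hull formulation [7]. Without the cardinality constraint, any number of rows can be convexified separately, provided that each has its own continuous variable [8]. Moreover, the NP-hardness result of [6] needs a growing dimension. In reserve sizing, however, the rows are overlapping sums of the same $n$ variables. We show that this overlap makes enumeration essentially optimal.

Our first result is unconditional and holds for every connected network. A linear formulation that has no gap for any nonnegative reserve prices and scenario penalties needs $N^{n-o(1)}$ inequalities in the worst case. Listing all candidate allocations gives such a formulation of size $O(N^n)$. For the Nordic network, the exponent is therefore exactly 10.

The proof uses the rectangle covering method of Yannakakis [9], with an inequality related to the unique disjointness inequalities of Fiorini et al. [10]. The closest bounds that we know concern lopsided disjointness [11, Sec. 7] and specially constructed polytopes whose extension complexity is close to their number of vertices [12]. Disjointness arguments work with joint functions of two variables, whereas a row of our problem reveals only a sum. We overcome this by using linear hash functions, which commute with sums, together with a version of the Erdős–Rado sunflower argument [13].

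Our second result concerns the objective of [3], total reserve. Enumeration minimizes it in roughly $N^{n-1}$ steps. Under the Strong Exponential Time Hypothesis (SETH), the exponent cannot be reduced below $n-o(n)$ on networks of radius $o(n)$, such as stars, balanced binary trees and square grids. The hard instances have integer data bounded by $N$. For such data we give a faster algorithm on long chains.

Related geometric problems in dimension $d$ have been studied. Finding a largest feasible subsystem needs time $N^{\Omega(d)}$ under the Exponential Time Hypothesis [14]. Halfspace classification has conditional lower bounds with exponent about $d/2$ from $k$-SUM, and with exponent $d$ from affine degeneracy testing [15]. The constraint directions in [15] vary with the input, whereas ours are fixed by the network. For axis-parallel boxes, whose directions are also fixed, a deepest point can be found with exponent $d/2$ [16], [17], and the conditional lower bound of [18] is $d/3+\Theta(\sqrt d)$. Our result shows that, under SETH, this halving of the exponent does not extend to reserve sizing.

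Section II states the problem, gives the upper bounds and introduces the scenarios used in both lower bounds. Section III treats formulation size, and section IV treats running time. Section V concludes. Four supporting claims are proved in the appendices.

## II. Problem Formulation

Let $\mathcal G(Z,E)$ be a connected network with $n=|Z|\ge2$ zones. Let $\mathcal W$ be the family of nonempty sets of zones that induce connected subgraphs. We write $r(S)=\sum_{z\in S}r_z$ and $[N]=\{1,\dots,N\}$. The upward and downward problems of [3] are independent of each other and symmetric, so we treat upward reserve only.

Scenario $i\in[N]$ specifies imbalances $\delta_{zi}$ and a nonnegative capacity for each direction of each line. Let $I_i(S)$ be the total capacity entering $S$. By [3, Cor. 2.2], reserves $r\ge0$ can balance scenario $i$ in the transportation model if and only if

$$r(S)\ \ge\ h_{S,i}:=-\sum_{z\in S}\delta_{zi}-I_i(S),\qquad S\in\mathcal W. \tag{1}$$

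We call these inequalities the *rows* of the scenario, and say that $r$ *covers* the scenario when they all hold. Fix a rational $\epsilon\in(0,1)$ and put $q=\lfloor\epsilon N\rfloor$. The feasible set of the sample approximation is

$$\mathcal M=\Big\{(r,u)\in\mathbb R_+^n\times\{0,1\}^N:\ \sum_i u_i\le q,\ \ r\text{ covers every }i\text{ with }u_i=0\Big\},$$

and the reserve sizing problem is

$$\mathrm{OPT}=\min\{r(Z):(r,u)\in\mathcal M\}. \tag{2}$$

Implied multiplicative constants may depend on $\mathcal G$, $\epsilon$ and other fixed parameters, but not on the scenarios.

### A. Formulations and Enumeration

**Definition 2.1 (Gap-Free and Ideal Formulations):** A *formulation* is a system of linear equations and inequalities in $(r,u)$ and any number of auxiliary real variables. Its *size* is the number of inequalities. It is *gap-free* if every linear function of $(r,u)$ with nonnegative coefficients has the same minimum over the system as over $\mathcal M$. It is *ideal* if its projection onto $(r,u)$ is $\operatorname{conv}(\mathcal M)$.

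The coefficients of $r$ are reserve prices, and those of $u$ are penalties for giving up scenarios. Every ideal formulation is gap-free.

**Theorem 2.1:** Every instance has a gap-free formulation of size $O(N^n)$ and an ideal formulation of size $O(N^{n+1})$. If the data are integers of at most $B$ bits, then (2) can be solved with $O(BN^{n-1}\log N)$ arithmetic operations.

*Proof.* Consider the $O(N)$ hyperplanes $r(S)=h_{S,i}$ and $r_z=0$. A *candidate* is a point $\hat r\ge0$ that lies on $n$ of them with independent normals and leaves at most $q$ scenarios uncovered. There are $O(N^n)$ candidates. Let $u(\hat r)$ be the indicator vector of the scenarios that $\hat r$ leaves uncovered.

For fixed feasible $u$, the feasible $r$ form a polyhedron whose vertices are candidates and whose recession cone is $\mathbb R^n_+$. Writing $(r,u)$ as a convex combination of the points $(\hat r,u(\hat r))$ is therefore gap-free.

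Next, each polytope $\{\hat r\}\times\{u:u(\hat r)\le u\le\mathbf 1,\ \sum_iu_i\le q\}$ is integral in $u$ and has size $O(N)$. Take the disjunctive formulation [19] of the convex hull of their union, and add the cone $\mathbb R_+^n\times\{0\}$. The result is ideal and has size $O(N^{n+1})$.

Finally, if $\mathrm{OPT}\le R$, then some feasible $r$ is determined by $r(Z)=R$ and $n-1$ of the hyperplanes. Enumerate the $O(N^{n-2})$ lines determined by $r(Z)=R$ and $n-2$ hyperplanes. On each line, every scenario is covered on an interval, so sorting the endpoints finds a point $r\ge0$ that covers the most scenarios. By Cramer's rule, OPT has denominator at most $n!$, and it is at most $n2^B$. Hence $O(B)$ bisection steps on $R$ suffice. Q.E.D.

### B. Single-Row Scenarios

The rows (1) are irredundant [3, Thm. 2.3]. We need a quantitative form of this fact: any one row can be imposed on its own by varying only the imbalances.

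**Lemma 2.2:** Fix capacities that are all at least $T>0$. For every $S\in\mathcal W$ and $0\le b\le T$, there is a scenario $\langle S,b\rangle$ with these capacities that is covered by $r\ge0$ exactly when $r(S)\ge b$.

*Proof.* For $z\in S$, let $-\delta_z$ be the capacity entering $z$ from outside $S$, increased by $b$ at one chosen zone of $S$. For $z\notin S$, let $\delta_z$ be $b$ plus the sum of all capacities. The row of $S$ then has right-hand side $b$.

If $S'\subsetneq S$, some line joins $S\setminus S'$ to $S'$, because $S$ is connected. The right-hand side for $S'$ is thus at most $b-T\le0$. If $S'\not\subseteq S$, then $\delta(S')\ge0$, so the right-hand side is again nonpositive. Q.E.D.

**Example 1 (Single-Row Scenario):** Take the chain 1–2–3 with unit capacities, $S=\{1,2\}$ and $0\le b\le1$. The imbalances are $\delta=(-b,-1,4+b)$. The rows inside $S$ read $r_1\ge b-1$, $r_2\ge-1$ and $r_1+r_2\ge b$. Every row containing zone 3 has a negative right-hand side.

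## III. Size of Gap-Free Formulations

**Theorem 3.1:** Fix a connected network with $n\ge2$ zones, positive capacities common to all scenarios, the risk level $\epsilon$, and $\eta>0$. For every sufficiently large $N$, there are $N$ imbalance scenarios for which every gap-free formulation, and hence every ideal formulation, has size at least $N^{n-\eta}$.

The proof rests on two claims. The first supplies valid inequalities, and the second shows that no small system can imply all of them. In both, $p$ is a fixed prime, $\mathbb F$ is the field with $p$ elements, and $c$ is a fixed positive integer. Matrices with $n$ columns have their columns indexed by $Z$, so that $Y\mathbf 1_S$ is the sum of the columns of $Y$ in $S$.

**Claim 3.1.1:** There are an integer $\ell$ and functions $f_S:\mathbb F^\ell\to\mathbb Z$ such that

$$f(Y)=\sum_{S\in\mathcal W}f_S(Y\mathbf 1_S),\qquad Y\in\mathbb F^{\ell\times n}, \tag{3}$$

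has the following properties:

1. $f\ge0$ everywhere, and $f(0)=1$.
2. For every nonzero $v\in\mathbb F^n$ there is $w\in\mathbb F^\ell$ such that $f(Y)=0$ whenever $Y$ differs from $wv^\top$ in at most $c$ rows.

**Claim 3.1.2:** Let $f$ have properties 1 and 2. Suppose that

$$\{(X,A)\in\mathbb F^{t\times n}\times\mathbb F^{\ell\times t}: f(AX)>0\} \tag{4}$$

is the union of $k$ product sets. Then $k=\Omega\big(p^{t(n-n^2/c)}\big)$ as $t\to\infty$.

The claims are proved in Appendices A and B.

*Proof of Theorem 3.1.* Choose $p$ and $c$ so large that

$$\Big(n-\frac{n^2}{c}\Big)\frac{\log p}{\log (np)}>n-\eta. \tag{5}$$

Let $t$ be the largest integer with $|\mathcal W|(np)^t\le q$, and put $R=(np)^t-1$. Then $(np)^t=\Theta(N)$. Choose the unit of power so that all capacities are at least $R$. This rescaling does not affect formulation size.

The instance has one scenario $\langle S,b\rangle$, with variable $u_{S,b}$, for each $S\in\mathcal W$ and $b\in[R]$. The remaining scenarios have zero imbalance. We identify a face of $\operatorname{conv}(\mathcal M)$ and then apply the claims to it.

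*Step 1: the face.* Every point of $\mathcal M$ satisfies

$$r(S)+\sum_{b=1}^Ru_{S,b}\ge R,\qquad S\in\mathcal W. \tag{6}$$

Indeed, if $j$ of these variables vanish, then $r(S)\ge j$. Equality holds exactly when $r(S)\in\{0,\dots,R\}$ and $u_{S,b}=\mathbb 1[r(S)<b]$ for all $b$.

Add up (6) over $\mathcal W$, together with $u_i\ge0$ for the zero scenarios. The sum defines a face $\Phi_0$ of $\operatorname{conv}(\mathcal M)$, which is the convex hull of the finitely many points of $\mathcal M$ at which all these inequalities are tight. At those points, any function $g$ of $r(S)$ is affine in $u$:

$$g(r(S))=g(0)+\sum_{b=1}^R\big(g(b)-g(b-1)\big)(1-u_{S,b}). \tag{7}$$

Write the integers $0,\dots,R$ with $t$ digits in base $np$. Call an integer *proper* if all its digits are less than $p$. By (7), the number of zones with improper $r_z$ extends to a nonnegative affine function on $\Phi_0$. Let $\Phi$ be the face on which it vanishes.

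The points of $\mathcal M$ in $\Phi$ correspond bijectively to the matrices $X\in\mathbb F^{t\times n}$, where column $z$ lists the digits of $r_z$. Every $X$ occurs, for two reasons. Adding at most $n$ proper integers produces no carry, so $r(S)\le R$. Also, at most $|\mathcal W|R\le q$ scenarios are uncovered.

Since there are no carries, the digits of $r(S)$ reduce modulo $p$ to $X\mathbf 1_S$. Fix $A\in\mathbb F^{\ell\times t}$. By (3) and (7), the map $X\mapsto f(AX)$ extends to an affine function on $\Phi$. By property 1, this function is nonnegative.

*Step 2: the covering.* Consider a gap-free formulation of size $s$. Its projection and $\operatorname{conv}(\mathcal M)$ become equal when the nonnegative orthant is added to both, since they have the same minima in all nonnegative directions. They therefore have the same minimizers for any objective with strictly positive coefficients. The inequality defining $\Phi_0$ has strictly positive coefficients. Hence, after adding two equations, we have a system with $s$ inequalities that projects onto $\Phi$.

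For each $X$, choose a point of this system above the corresponding point of $\Phi$. Let $\sigma_j(X)\ge0$ be its slack in inequality $j$. By Farkas' lemma, there are multipliers $\mu_j(A)\ge0$ with

$$f(AX)=\mu_0(A)+\sum_{j=1}^s\mu_j(A)\,\sigma_j(X).$$

Each term is positive on a product set, so (4) is a union of $s+1$ product sets. Claim 3.1.2, the relation $(np)^t=\Theta(N)$ and (5) give $s\ge N^{n-\eta}$ for large $N$. Q.E.D.

**Corollary 3.2:** On every fixed connected network with $n\ge2$ zones, the worst-case size of a smallest gap-free formulation is $N^{n+o(1)}$ as $N\to\infty$. For ideal formulations, it lies between $N^{n-o(1)}$ and $O(N^{n+1})$.

The cardinality constraint excludes no point of $\Phi$, and each scenario imposes at most one nontrivial row. The lower bound thus comes entirely from the linear relations among the sums $r(S)$. Row-by-row strengthening does not use these relations.

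## IV. Running Time of Exact Algorithms

Theorem 3.1 concerns formulations that serve many objectives at once. It leaves open a fast algorithm for the single objective (2), which we now consider.

**Definition 4.1 (Small Data and Radius):** An instance has *small data* if its imbalances and capacities are integers of absolute value at most $N$. The *radius* of $\mathcal G$ is the least $\rho$ such that some zone is within $\rho$ lines of every zone.

### A. Networks of Small Radius

SETH [20] asserts that for every $\gamma>0$ there is $k$ such that no deterministic algorithm decides $k$-SAT on $D$ variables in time $O(2^{(1-\gamma)D})$.

We also use the sparsification lemma [21], [22]. For fixed $k$ and $\gamma'>0$, it rewrites a $k$-CNF formula, in time $2^{\gamma'D}\operatorname{poly}(D)$, as a disjunction of at most $2^{\gamma'D}$ such formulas on the same variables, in each of which every variable occurs a bounded number of times.

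Call a CNF formula *$\Delta$-sparse* if every variable shares clauses with at most $\Delta$ others. After repeated clauses are removed, such a formula has $O(D)$ clauses. By the lemma, SETH implies:

> (H) For every $\gamma>0$ there is $\Delta\ge1$ such that satisfiability of $\Delta$-sparse formulas cannot be decided in time $O(2^{(1-\gamma)D})$.

**Theorem 4.1:** Assume SETH. For every $\gamma>0$ there is a constant $C$, depending only on $\gamma$, with the following property. Fix $\epsilon$ and a connected network with $n\ge2$ zones and radius $\rho$. If a deterministic algorithm solves (2) in time $O(N^a)$, where $a\ge1$, on all instances with small data and all capacities equal, then

$$a\ \ge\ (1-\gamma)(n-1)-C\rho .$$

The proof passes through the following intermediate problem.

**Definition 4.2 (Sum System):** A *sum system* consists of an integer $R\ge1$, sets $S_1,\dots,S_m\in\mathcal W$ with $m\ge1$, and explicitly listed sets $V_1,\dots,V_m\subseteq\{0,\dots,R\}$. A *solution* is a vector $r\ge0$ with $r(Z)=R$ and $r(S_j)\in V_j$ for all $j$. The system is *integral* if all its solutions are integer vectors.

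**Claim 4.1.1:** From an integral sum system one can construct an instance with $N=O(mR)$, small data and equal capacities, such that $\mathrm{OPT}\le R$ if and only if the system has a solution. The construction takes time $N\operatorname{polylog}N$.

**Claim 4.1.2:** Fix $\Delta$ and the network. From a $\Delta$-sparse formula on $D$ variables one can construct at most $2^{2\Delta\rho D/(n-1)+O(\sqrt D)}$ integral sum systems, each with $m=O(D)$ and $R=2^{D/(n-1)+O(\sqrt D)}$. The formula is satisfiable if and only if one of them has a solution. The construction takes total time $2^{(2\Delta\rho+1)D/(n-1)+O(\sqrt D)}$.

The claims are proved in Appendices C and D. Storing Boolean variables in the digits of integers is standard in reductions to Subset Sum; see, for example, [23]. The difficulty here is that addition mixes the digits of different zones. Giving each zone its own digit positions would avoid the mixing, but would make $R$ as large as $2^D$. We instead let the zones share positions, and leave a position empty in those zones that may be added to it when a clause is checked.

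*Proof of Theorem 4.1.* Take $\Delta$ from (H), and put $C=2\Delta$. By the two claims, the algorithm decides $\Delta$-sparse formulas in time

$$2^{(a+2\Delta\rho)D/(n-1)+O(\sqrt D)}.$$

By (H), $(a+2\Delta\rho)/(n-1)\ge1-\gamma$. Q.E.D.

Together with Theorem 2.1, this gives the following.

**Corollary 4.2:** Assume SETH. Along any sequence of connected networks with $n\to\infty$ zones and radius $o(n)$, the best exponent of $N$ for solving (2) deterministically with small data is $n-o(n)$.

### B. Chains

On a chain, every row is a difference of two prefix sums of $r$. We exploit this by combining two known ideas: dividing space into cells on which the constraints simplify [16], and optimizing pairwise interactions by matrix multiplication [24].

**Theorem 4.3:** On a chain with $n$ zones, instances of (2) with small data can be solved in time $O(N^{0.915n+C_0})$, where $C_0$ is an absolute constant.

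*Proof.* We first recall the method of [24]. Consider a sum of $O(N)$ integer functions, each depending on at most two of $d\le n$ variables. Suppose that each variable has at most $s\le N$ values, and that the maximum absolute values of the functions add up to $O(N)$. Split the variables into three nearly equal groups, guess the subtotal for each pair of groups, and search for a triangle by matrix multiplication. Since the exponent of matrix multiplication is below 2.38 [25], this finds a maximizer in time $s^{2.38d/3}N^{O(1)}$. Throughout this proof, $O(1)$ in an exponent is absolute.

Put $y_0=0$ and $y_k=r_1+\dots+r_k$. Every row has the form $y_l-y_k\ge h$. These rows are totally unimodular, and $r=(N,\dots,N)$ covers all scenarios. Hence some optimal $y$ lies in $\{0,\dots,nN\}^n$. It suffices to maximize the number of covered scenarios over nondecreasing integer $y$ with $y_n\le R$, for each $R\le nN$.

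Let $s=\lceil N^{0.414}\rceil$, and cover the grid by cubes $s\kappa+\{0,\dots,s-1\}^n$ with $\kappa$ integral. A row *cuts* a cube if it holds at some of its points and fails at others. For each cube, greedily choose a maximal list of pairs of cutting rows such that the two rows in a pair belong to one scenario and all the linear forms in the list are independent.

There are $O(N^j)$ possible lists with $j$ pairs. If a row $L(y)\ge h$ cuts the cube indexed by $\kappa$, then $L(\kappa)$ is one of $O(1)$ integers near $h/s$. A given list can therefore occur for only $O((N/s)^{n-2j})$ cubes.

In a cube whose list has $j$ pairs, enumerate the $O(s^{2j})$ values of the listed forms. These forms are the edges of a forest on $\{0,\dots,n\}$. Fixing their values leaves one free variable for each component not containing 0. There are $n-2j$ free variables, each with at most $s$ values inside the cube, and every row involves at most two of them.

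By maximality of the list, any two cutting rows of a scenario whose forms remain nonconstant now have proportional linear parts. Rows that do not cut the cube have a fixed truth value. Thus coverage of each scenario depends on at most two free variables. The same holds for the constraints $y_{k-1}\le y_k$ and $y_n\le R$, which we enforce with penalties $N+1$. The method of [24] now applies.

The total time is at most

$$N^{O(1)}\sum_{0\le j\le n/2}\big(N^{1/2}s\big)^{2j}\Big(\frac Ns\,s^{2.38/3}\Big)^{n-2j}.$$

Both bases are $O(N^{0.915})$. Q.E.D.

Theorem 4.3 shows that the condition on the radius cannot be removed from Corollary 4.2.

## V. Conclusion

The formulation of [3] has size linear in the number of scenarios. Strengthening it until it is gap-free raises the worst-case exponent from 1 to at least $n$ on every connected network, whichever cuts and auxiliary variables are used. Under SETH, exact algorithms for total reserve also cannot improve on the leading term of the enumeration exponent on networks of sublinear radius.

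These are asymptotic worst-case results, with large constants and specially constructed scenarios. They are consistent with the short solving times reported in [3] for Gaussian samples, and they do not exclude fast methods for a fixed optimality tolerance. Unlike Theorem 3.1, Theorem 4.1 gives no explicit bound for a network with only ten zones. The exact exponent for ideal formulations, between $n$ and $n+1$, remains open, as does the best running time on chains.

## Appendix A
## Proof of Claim 3.1.1

Order the zones. A *direction* is a nonzero $v\in\mathbb F^n$ whose first nonzero entry is 1. The zone of that entry is the *leader* of $v$.

Give each direction $v$ its own block of $(n+1)c+1$ coordinates, and let $\ell$ be the total number of coordinates. Let $w_v\in\mathbb F^\ell$ be the indicator vector of the block of $v$. The *codewords* are the vectors $\alpha w_v$ with $\alpha\in\mathbb F$, including zero.

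A vector is *near* a codeword if they differ in at most $c$ coordinates. Distinct codewords differ in more than $2c$ coordinates, so a vector is near at most one codeword. Define two functions with values in $\{0,1\}$:

- $\psi(y)=1$ if and only if $y$ is near no codeword.
- $\varphi_z(y)=1$ if and only if $y$ is near $w_v$ for some direction $v$ with leader $z$.

Writing $Y_z$ for column $z$ of $Y$, put

$$f(Y)=1-\sum_{z\in Z}\varphi_z(Y_z)+n\sum_{S\in\mathcal W}\psi(Y\mathbf 1_S). \tag{A.1}$$

Singletons belong to $\mathcal W$, so $f$ has the form (3). Clearly $f(0)=1$.

*Nonnegativity.* If some $\psi$ term is nonzero, then $f(Y)\ge1-n+n>0$. Suppose that all $\psi$ terms vanish. In particular, every column is near a codeword. Give zone $z$ the *color* $v$ if $Y_z$ is near $\alpha w_v$ with $\alpha\ne0$, and leave it uncolored if $Y_z$ is near zero.

We show that at most one color occurs. Otherwise, choose two differently colored zones at minimum distance, and let $S\in\mathcal W$ be the zones of a shortest path between them. The interior zones are uncolored, since a colored one would form a closer differently colored pair with one of the ends.

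Hence $Y\mathbf 1_S$ differs in at most $nc$ coordinates from a vector $\alpha w_v+\alpha'w_{v'}$ with $v\ne v'$ and $\alpha,\alpha'\ne0$. That vector differs from every codeword on an entire block. So $Y\mathbf 1_S$ differs from every codeword in at least $c+1$ coordinates, contradicting $\psi(Y\mathbf 1_S)=0$.

If $\varphi_z(Y_z)=1$, then $z$ is the leader of the only color. This holds for at most one zone, so $f(Y)\ge0$.

*Property 2.* By rescaling, we may assume that $v$ is a direction. Take $w=w_v$, and let $Y$ differ from $w_vv^\top$ in at most $c$ rows. Each $Y\mathbf 1_S$ is near the codeword $v(S)w_v$, so all $\psi$ terms vanish. Moreover, $\varphi_z(Y_z)=1$ exactly when $z$ is the leader of $v$. Thus $f(Y)=0$. Q.E.D.

## Appendix B
## Proof of Claim 3.1.2

Constants in this appendix depend only on $n,p,c,\ell$. Let $K\ge2$ be an integer.

**Definition B.1 (Sunflower):** A set $\mathcal S$ of $K$ matrices in $\mathbb F^{t\times n}$ is a *sunflower* if there is a subspace $\Lambda\subseteq\mathbb F^n$ such that the map $X\mapsto X\lambda$ is constant on $\mathcal S$ for $\lambda\in\Lambda$, and injective on $\mathcal S$ for $\lambda\notin\Lambda$.

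**Lemma B.1:** Every set of more than $(p^nK)^n$ matrices contains a sunflower.

*Proof.* For a set $\mathcal X$ of matrices, let $\Lambda$ be the subspace of all $\lambda$ for which $X\lambda$ is constant on $\mathcal X$. We show by induction on $j$ that $\mathcal X$ contains a sunflower whenever $\Lambda$ has codimension at most $j$ and $|\mathcal X|>(p^nK)^j$. These conditions force $|\mathcal X|\ge2$ and hence $\Lambda\ne\mathbb F^n$, so the case $j=0$ is vacuous.

Choose a maximal subset of $\mathcal X$ on which $X\mapsto X\lambda$ is injective for every $\lambda\notin\Lambda$. If it has at least $K$ members, any $K$ of them form a sunflower.

Otherwise, every $X\in\mathcal X$ satisfies $X\lambda=X'\lambda$ for some member $X'$ and some $\lambda\notin\Lambda$. There are fewer than $p^nK$ pairs $(X',\lambda)$, so one pair serves more than $(p^nK)^{j-1}$ matrices. The subspace associated with these matrices contains both $\Lambda$ and $\lambda$, and the induction hypothesis applies. Taking $j=n$ proves the lemma. Q.E.D.

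**Lemma B.2:** Let $\mathcal S$ be a sunflower, and let $A\in\mathbb F^{\ell\times t}$ be uniformly random. The probability that both of the following hold is $O(K^{-c})$:

- (a) $AX^*=0$ for some $X^*\in\mathcal S$.
- (b) $f(AX)>0$ for every $X\in\mathcal S$.

*Proof.* Since $K\ge2$, the subspace $\Lambda$ is proper. Choose $v\ne0$ with $v^\top\lambda=0$ for all $\lambda\in\Lambda$, and take $w$ from property 2.

Reveal the rows $a_1,\dots,a_\ell$ of $A$ in order, starting from $\mathcal S_0=\mathcal S$. At step $k$, let

$$\mathcal T_k=\{X\in\mathcal S_{k-1}:a_kX=w_kv^\top\}.$$

If $|\mathcal T_k|\ge|\mathcal S_{k-1}|/(2p^n)$, put $\mathcal S_k=\mathcal T_k$. Otherwise *skip* the step and put $\mathcal S_k=\mathcal S_{k-1}$. In all cases, $|\mathcal S_k|\ge K/(2p^n)^\ell>0$. Call step $k$ *bad* if it is skipped and

$$a_kX\lambda=0\qquad\text{for all }X\in\mathcal S,\ \lambda\in\Lambda. \tag{B.1}$$

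For $X\in\mathcal S_\ell$, the matrix $AX$ agrees with $wv^\top$ in every row that was not skipped. By property 2, (b) therefore forces more than $c$ skipped steps. Under (a), condition (B.1) holds for every $k$, because $X\lambda=X^*\lambda$ for $\lambda\in\Lambda$. Thus (a) and (b) together force more than $c$ bad steps.

We bound the probability that step $k$ is bad, given the earlier rows. Put $\nu=|\mathcal S_{k-1}|$, let $\chi(x)=e^{2\pi\mathrm ix/p}$, and define

$$H_\lambda=\sum_{X\in\mathcal S_{k-1}}\chi(a_kX\lambda).$$

Under (B.1), orthogonality of characters gives

$$p^n|\mathcal T_k|=\sum_{\lambda\in\mathbb F^n}\chi(-w_kv^\top\lambda)H_\lambda\ \ge\ |\Lambda|\nu-\sum_{\lambda\notin\Lambda}|H_\lambda|.$$

A bad step therefore has $|H_\lambda|>\nu/(2p^n)$ for some $\lambda\notin\Lambda$. For such $\lambda$, the vectors $X\lambda$ are distinct, so $\mathbb E|H_\lambda|^2=\nu$ over the uniform choice of $a_k$. By Markov's inequality and a union bound, the step is bad with conditional probability at most $4p^{3n}/\nu=O(1/K)$.

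Any prescribed $c+1$ steps are consequently all bad with probability $O(K^{-c-1})$. There are at most $2^\ell$ choices of these steps. Q.E.D.

*Proof of Claim 3.1.2.* Put $M=p^t$ and $K=\lceil M^{n/c}\rceil$. Define the *weight* of a set $\mathcal R$ of pairs by

$$\sum_{X}\Pr_A\{(X,A)\in\mathcal R\text{ and }AX=0\}.$$

Since $f(0)=1$ and $\Pr_A\{AX=0\}\ge p^{-n\ell}$, the set (4) has weight at least $p^{-n\ell}M^n$.

Let $\mathcal X\times\mathcal A$ be a product set contained in (4). By Lemma B.1, we can partition $\mathcal X$ into sunflowers and a remainder of at most $(p^nK)^n$ matrices. Each matrix in the remainder contributes at most 1 to the weight.

If $X$ belongs to a sunflower, then the conditions $AX=0$ and $A\in\mathcal A$ imply (a) and (b) for that sunflower. By Lemma B.2, $X$ contributes $O(K^{-c})$. The product set therefore has weight at most

$$(p^nK)^n+O(M^nK^{-c})=O(M^{n^2/c}).$$

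It follows that $\Omega(M^{n-n^2/c})$ product sets are needed. Q.E.D.

## Appendix C
## Proof of Claim 4.1.1

Set all capacities to $R+1$. For each $j\in[m]$, use Lemma 2.2 to create a group of scenarios of two kinds:

- For each $b=0,\dots,R$, the scenario $\langle S_j,b'\rangle$, where $b'$ is the least element of $V_j\cup\{R+1\}$ with $b'\ge b$. Repetitions are kept.
- For each $z\notin S_j$ and $b\in[R]$, the scenario $\langle\{z\},b\rangle$.

Let $r\ge0$ satisfy $r(Z)\le R$. If $b^*$ is the largest element of $V_j$ not exceeding $r(S_j)$, then $r$ covers $b^*+1$ scenarios of the first kind. If there is no such element, it covers none. This count is at most $r(S_j)+1$, with equality exactly when $r(S_j)\in V_j$. Of the second kind, $r$ covers $\sum_{z\notin S_j}\lfloor r_z\rfloor$ scenarios.

Thus $r$ covers at most $R+1$ scenarios in each group. If it covers $m(R+1)$ in total, it solves the sum system. Conversely, every solution is an integer vector and covers exactly that many.

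It remains to match the prescribed $\epsilon$. Let $N_0\le mn(R+1)$ be the number of scenarios so far, and put

$$q_0=N_0-m(R+1),\qquad N=\Big\lceil\frac{N_0+(2|E|+1)(R+1)}{\min\{\epsilon,1-\epsilon\}}\Big\rceil .$$

Then $q\ge N_0\ge q_0\ge0$ and $N-q\ge N_0$. Add $q-q_0$ copies of $\langle Z,R+1\rangle$, none of which can be covered when $r(Z)\le R$. Fill the remaining places with zero scenarios.

A vector $r\ge0$ with $r(Z)\le R$ is now feasible exactly when it covers $m(R+1)$ of the original scenarios. All data are integers of absolute value at most $(2|E|+1)(R+1)\le N$. Q.E.D.

## Appendix D
## Proof of Claim 4.1.2

Take a rooted spanning tree of depth $\rho$. Let $Z_z$ be the set of descendants of $z$, including $z$. Let $Z'$ be the set of the $n'=n-1$ zones other than the root. Two zones are *comparable* if they are equal or one is an ancestor of the other. There are at most $2\rho n'$ comparable ordered pairs in $Z'$.

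*Step 1: assigning variables to zones.* Number the variables cyclically, assuming $D>\Delta$. For each variable $v$, form an ordered list of exactly $\Delta$ other variables that includes all those sharing a clause with $v$. Fill spare places from $v+1,\dots,v+\Delta$. Every variable then appears in at most $2\Delta$ lists.

Given a map $\pi$ from the variables to $Z'$, the *type* $\tau(v)\in(Z')^\Delta$ is the image under $\pi$ of the list of $v$. Let $Q_{z,\tau}$ count the variables with $\pi(v)=z$ and $\tau(v)=\tau$.

For uniformly random $\pi$, the count $Q_{z,\tau}$ has mean $D/(n')^{\Delta+1}$. Its variance is $O(D)$, since each of its indicator summands is independent of all but $O(1)$ others. Consequently,

$$\mathbb E\sum_{z,\tau}\big(Q_{z,\tau}-D/(n')^{\Delta+1}\big)^2=O(D).$$

Each term in the expansion of this sum depends on at most $2\Delta+2$ values of $\pi$. The method of conditional expectations therefore finds, in polynomial time, a map $\pi$ with

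$$L:=\max_{z,\tau}Q_{z,\tau}=D/(n')^{\Delta+1}+O(\sqrt D).$$

*Step 2: removing exceptional variables.* Call $v$ *exceptional* if $\pi(v)$ is comparable to some entry of $\tau(v)$. At most $\Delta\cdot2\rho n'\cdot(n')^{\Delta-1}$ pairs $(z,\tau)$ have this property. The number of exceptional variables is thus at most

$$2\Delta\rho\,(n')^\Delta L=2\Delta\rho D/n'+O(\sqrt D).$$

Enumerate their truth assignments and simplify the formula, discarding any assignment that falsifies a clause. For each surviving assignment, we construct one sum system on the remaining variables.

*Step 3: encoding assignments.* A *word* is an integer with one field of $L+\lceil\log_2n\rceil$ bits for each type. It has $t=D/n'+O(\sqrt D)$ bits in total. Each zone $z$ holds a word $x_z$.

Give each remaining variable $v$ its own position among the lowest $L$ bits of field $\tau(v)$ of $x_{\pi(v)}$. Require all other bits to be zero, and let $\mathcal X_z$ be the resulting set of possible words of $z$. At the root, this set is $\{0\}$. Choices of words correspond bijectively to truth assignments of the remaining variables.

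Put $R=n^22^t$ and impose

$$r(Z_z)\in\{n2^t|Z_z|+x:\ x\in\mathcal X_z\},\qquad z\in Z. \tag{D.1}$$

Each $Z_z$ is connected, and the listed values lie in $\{0,\dots,R\}$. Every choice of words determines exactly one $r$, namely

$$r_z=n2^t+x_z-\sum_{z'\text{ child of }z}x_{z'}.$$

This vector is nonnegative and integral, and it satisfies $r(Z)=R$.

*Step 4: checking clauses.* Consider a clause of the simplified formula, and let $U$ be the set of zones of its variables. If $v$ and $v'$ are distinct variables of the clause, then $\pi(v')$ is an entry of $\tau(v)$. Since $v$ is not exceptional, $\pi(v)$ and $\pi(v')$ are incomparable.

The subtrees $Z_z$ with $z\in U$ are therefore disjoint, and deleting them leaves a connected set $S$ containing the root. By (D.1),

$$n2^t|S|-r(S)=\sum_{z\in U}x_z. \tag{D.2}$$

We claim that this sum displays every variable $v$ of the clause in its assigned position. The spare $\lceil\log_2n\rceil$ bits prevent carries between fields. Every zone $z\in U\setminus\{\pi(v)\}$ is an entry of $\tau(v)$, so any variable with zone $z$ and type $\tau(v)$ is exceptional and has been removed. Hence field $\tau(v)$ of $x_z$ is zero. In this field the sum agrees with $x_{\pi(v)}$, which proves the claim.

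By (D.2), whether the clause is satisfied depends only on $r(S)$. We list the values in $\{0,\dots,R\}$ for which the left side of (D.2) is nonnegative and its relevant bits satisfy the clause, and require $r(S)$ to take one of them.

These requirements and (D.1) form an integral sum system with $O(D)$ constraints, constructed in time $R\operatorname{poly}(D)$. Its solutions correspond exactly to the satisfying assignments of the simplified formula. Q.E.D.

## References

[1] European Commission, Regulation (EU) 2017/1485 establishing a guideline on electricity transmission system operation, Art. 157, 2017.

[2] A. Papavasiliou et al., "Multi-area reserve dimensioning using chance-constrained optimization", *IEEE Trans. Power Syst.*, 2021.

[3] J. Cho and A. Papavasiliou, "Exact mixed-integer programming approach for chance-constrained multi-area reserve sizing", *IEEE Trans. Power Syst.*, 2023, doi:10.1109/TPWRS.2023.3279692.

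[4] D. Gale, "A theorem on flows in networks", *Pacific J. Math.*, 7, 1957.

[5] S. W. Wallace and R. J.-B. Wets, "The facets of the polyhedral set determined by the Gale–Hoffman inequalities", *Math. Program.*, 62, 1993.

[6] J. Luedtke, S. Ahmed, and G. L. Nemhauser, "An integer programming approach for linear programs with probabilistic constraints", *Math. Program.*, 122, 2010.

[7] S. Küçükyavuz, "On mixing sets arising in chance-constrained programming", *Math. Program.*, 132, 2012.

[8] F. Kılınç-Karzan, S. Küçükyavuz, and D. Lee, "Joint chance-constrained programs and the intersection of mixing sets through a submodularity lens", *Math. Program.*, 195, 2022.

[9] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs", *J. Comput. Syst. Sci.*, 43, 1991.

[10] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf, "Exponential lower bounds for polytopes in combinatorial optimization", *J. ACM*, 62, 2015.

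[11] J. R. Lee, P. Raghavendra, and D. Steurer, "Lower bounds on the size of semidefinite programming relaxations", *STOC*, 2015; arXiv:1411.6317.

[12] M. Kwan, L. Sauermann, and Y. Zhao, "Extension complexity of low-dimensional polytopes", *Trans. Amer. Math. Soc.*, 375, 2022.

[13] P. Erdős and R. Rado, "Intersection theorems for systems of sets", *J. London Math. Soc.*, 35, 1960.

[14] P. Giannopoulos, C. Knauer, G. Rote, and D. Werner, "The parameterized complexity of some geometric problems in unbounded dimension", arXiv:0906.3469, 2009.

[15] A. Munteanu, S. Omlor, and J. M. Phillips, "Hardness of high-dimensional linear classification", arXiv:2603.19061, 2026.

[16] M. H. Overmars and C.-K. Yap, "New upper bounds in Klee's measure problem", *SIAM J. Comput.*, 20, 1991.

[17] T. M. Chan, "Klee's measure problem made easy", *FOCS*, 2013.

[18] E. Gorbachev and M. Künnemann, "Combinatorial designs meet hypercliques: Higher lower bounds for Klee's measure problem and related problems in dimensions $d\ge4$", arXiv:2303.08612, 2023.

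[19] E. Balas, "Disjunctive programming: Properties of the convex hull of feasible points", *Discrete Appl. Math.*, 89, 1998.

[20] R. Impagliazzo and R. Paturi, "On the complexity of $k$-SAT", *J. Comput. Syst. Sci.*, 62, 2001.

[21] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?", *J. Comput. Syst. Sci.*, 63, 2001.

[22] C. Calabro, R. Impagliazzo, and R. Paturi, "A duality between clause width and clause density for SAT", *CCC*, 2006.

[23] A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay, "SETH-based lower bounds for Subset Sum and Bicriteria Path", *SODA*, 2019.

[24] R. Williams, "A new algorithm for optimal 2-constraint satisfaction and its implications", *Theoret. Comput. Sci.*, 348, 2005.

[25] D. Coppersmith and S. Winograd, "Matrix multiplication via arithmetic progressions", *J. Symbolic Comput.*, 9, 1990.
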